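# Limits of estimates for weighted homogeneous delay systems: A sharp worst-case radius for Lyapunov-Krasovskii functionals of integral form

Claude

*Autonomous unpublished manuscript*

**Abstract.** For weighted homogeneous systems of degree $\mu>0$ with a delay $h$, we determine how large a ball can be covered, in the worst case, by a strictly decreasing Lyapunov-Krasovskii functional of integral form. The critical radius is $H_*=(eLh)^{-1/\mu}$, where $L$ is the Lipschitz constant of the right-hand side on the unit ball. Up to this radius, a functional with a single integral exists whenever any functional exists. The constant $e$ is sharp in dimension at least five, for weights that differ by less than $\mu$. Namely, for every $k$ there are globally asymptotically stable systems for which all functionals with $k$-fold integrals fail arbitrarily close to $H_*$. In dimension at least six, for the same weights, one globally asymptotically stable system has no global functional formed from finitely many multiple integrals and maxima with continuous kernels, even if these are combined nonlinearly.

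## I. Introduction

An asymptotically stable homogeneous system has a homogeneous Lyapunov function [2]. For positive degree, this function and the Razumikhin method show that local stability survives every delay [3]–[5]. Lyapunov-Krasovskii versions of this argument were developed in [6]–[8].

For weighted dilations, Portilla, Alexandrova and Mondié [1] used a functional with single integrals to estimate the attraction region and the solutions. They refined the estimates by requiring the lower bound of the functional only on a set of Razumikhin type. The resulting radii are small, see also [9]. One may hope to enlarge them by sharper inequalities, other kernels or multiple integrals. For linear systems this hope is justified, since double integrals always suffice [10]. For nonlinear systems, the converse theorems surveyed in [11] define a functional through the solutions and do not prescribe its form.

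We show how far such improvements can go. Let $H_*=(eLh)^{-1/\mu}$.

1. On a ball of radius at most $H_*$, single integrals are as powerful as arbitrary functionals (Theorem 1).
2. Beyond $H_*$, no fixed number of integrations suffices for all systems, even among globally stable ones (Theorem 2, dimension $n\ge5$). On the examples, $k$-fold integrals improve the radius of [1] by at most a factor independent of $k$.
3. One globally stable system excludes, on the whole space, all finite nonlinear combinations of multiple integrals and maxima with continuous kernels (Theorem 3, $n\ge6$).

The last two results assume that the weights differ by less than $\mu$, which includes the standard dilation. They concern strictly decreasing functionals, as used in [1]. The examples are of class $C^1$ and are not polynomial.

The closest negative results known to us are a stable ordinary differential equation without a polynomial Lyapunov function [12] and a delay system whose global stability is not uniform [13]. Here the kernels need not be polynomial. Moreover, stability is uniform, so the converse theorems do apply.

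Several ideas are borrowed. Theorem 1 rests on Ryabov's special solutions [14], [15], and the constant $1/e$ is classical there and in oscillation theory [16]. The parity argument goes back to Minsky and Papert [17]. Clocked differential equations that execute programs appear in [18]. Theorem 3 combines an argument from multiparty communication [19] with a Borsuk-Ulam theorem for products of spheres [20].

Section II defines the classes of functionals. Section III constructs the functional, and Section IV gives a method for constructing systems. The negative results are proved in Section V. Section VI returns to the example of [1].

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The unit spheres of $\mathbb R^n$ and $\mathbb R^{M+1}$ are $\Sigma$ and $\mathbb S^M$. We write $x_t(\theta)=x(t+\theta)$, $\theta\in[-h,0]$, and $D^+$ for the upper right Dini derivative. Smooth means $C^\infty$.

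## II. Preliminaries

For weights $r_i>0$, put $R=\operatorname{diag}(r_i)$ and $\delta_s=\operatorname{diag}(s^{r_i})$. We use the canonical homogeneous norm $\rho$, defined by
$$\|\delta_{1/\rho(x)}x\|=1,\qquad \rho(0)=0.$$
It is smooth off the origin and lies between two constant multiples of the norm $\|x\|_{r,p}=(\sum_i|x_i|^{p/r_i})^{1/p}$ of [1]. Let $B_H=\{\rho\le H\}$ and $\|\varphi\|_{\mathscr H}=\max_\theta\rho(\varphi(\theta))$. Thus $B_1$ is the Euclidean unit ball.

Consider the system
$$\dot x(t)=f(x(t),x(t-h)),\qquad x(t)\in\mathbb R^n.\tag{1}$$

**Assumption 1.** The function $f$ is locally Lipschitz and continuously differentiable in its first argument. For some $\mu>0$, $f(\delta_sx,\delta_sy)=s^\mu\delta_sf(x,y)$ for all $s>0$.

**Assumption 2.** The origin of $\dot x=f(x,x)$ is asymptotically stable.

Under these assumptions, [1, Theorems 1 and 3] provide $\Delta,\hat c_1,\hat c_2>0$ such that
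$$\rho(x(t,\varphi))\le\frac{\hat c_1\|\varphi\|_{\mathscr H}}{(1+\hat c_2\|\varphi\|_{\mathscr H}^\mu t)^{1/\mu}},\qquad t\ge0,\quad\|\varphi\|_{\mathscr H}<\Delta.\tag{2}$$
The radius $\Delta$ is computed from $h$, a homogeneous $C^2$ Lyapunov function of the delay-free system, its decay constant, and homogeneous bounds on $f_i$ and $\partial f_i/\partial x_j$.

Let $L$ be the least constant such that, on $B_1\times B_1$,
$$\|f(x,y)-f(x',y')\|\le L\max\{\|x-x'\|,\|y-y'\|\},$$
and put $H_*=(eLh)^{-1/\mu}$.

A *Lyapunov-Krasovskii functional on $B_H$* is a continuous functional $v$ on $C([-h,0],B_H)$ such that $v(0)=0$ and
$$v(\varphi)\ge a(\varphi(0)),\qquad D^+v(x_t)\le-c(x(t)).\tag{3}$$
Here $a,c$ are continuous and positive definite, and the second inequality is required along the solutions with values in $B_H$.

A functional has *order $k\ge1$* if it is a finite sum of terms
$$\int_{[-h,0]^k}G\bigl(\theta,\varphi(0),\varphi(\theta_1),\dots,\varphi(\theta_k)\bigr)\,d\nu(\theta),\tag{4}$$
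where $G$ is Borel and locally bounded and $\nu$ is a finite Borel measure. Dirac measures give point values. The functional of [1] has order one, and those of [10] have order two.

A functional is of *finite type* if $v=U(v_1,\dots,v_N)$, where $U$ is any function and the numbers $v_j(\varphi)$ are computed successively. Each is obtained from a continuous kernel
$$G_j\bigl(\theta,\varphi(0),\varphi(\theta_1),\dots,\varphi(\theta_k),v_1(\varphi),\dots,v_{j-1}(\varphi)\bigr)$$
by integration as in (4) or by maximization over $\theta\in[-h,0]^k$.

We say that $v$ *fails at radius $H>0$* if (1) has a solution on some interval $[-h,t_*]$, $t_*\ge2h$, with
$$\rho(x(t))\equiv H,\qquad v(x_{t_*})\ge v(x_0).$$
Then the second inequality in (3) is false on $B_H$ and on all larger balls. Restricting (3) to the set $S_\alpha=\{\varphi:\|\varphi\|_{\mathscr H}\le\alpha\rho(\varphi(0))\}$, $\alpha\ge1$, does not help, because $S_\alpha$ contains every segment of this solution.

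Our examples will have the following property.

**(G)** For every $h>0$, the trivial solution is uniformly globally asymptotically stable, and (2) holds for every $\Delta>0$, with constants depending on $\Delta$ and $h$.

They require
$$\max_i r_i-\min_i r_i<\mu.\tag{5}$$

## III. The Functional Construction

In the next two lemmas, Assumption 1 holds and $eLh\le1$. Let $\pi$ be the nearest-point projection onto $B_1$, and put $\bar f(x,y)=f(\pi x,\pi y)$. This function has the Lipschitz constant $L$ on the whole space. The first lemma is a form of Ryabov's theorem [14], [15], including the case of equality.

**Lemma 1.** *There is a vector field $F$ with Lipschitz constant $1/h$ and $F(0)=0$ whose flow $\xi(t,x)$ satisfies $F(x)=\bar f(x,\xi(-h,x))$.*

*Proof.* The $1/h$-Lipschitz fields vanishing at zero form a convex set, compact for locally uniform convergence. Their flows satisfy
$$\|\xi(t,x)-\xi(t,x')\|\le e^{|t|/h}\|x-x'\|.\tag{6}$$
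Hence $\bar f(\cdot,\xi(-h,\cdot))$ vanishes at zero and has Lipschitz constant $eL\le1/h$. It depends continuously on $F$, so the Schauder-Tychonoff theorem gives a fixed point. ∎

Define
$$W(x)=\int_0^\infty e^{-2t/h}\operatorname{dist}(\xi(-t,x),B_1)\,dt,$$
$$v(\varphi)=W(\varphi(0))+\int_{-h}^0\|\varphi(\theta)-\xi(\theta,\varphi(0))\|\,d\theta.\tag{7}$$
By (6), $W$ has Lipschitz constant $h$, and $v$ is Lipschitz. Also $v(0)=0$.

**Lemma 2.** *Along the solutions of (1) with values in $B_1$,*
$$D^+v(x_t)\le-\frac2hW(x(t))-(1-eLh)E(t),$$
*where $E(t)=\|x(t-h)-\xi(-h,x(t))\|$.*

*Proof.* Lemma 1 gives $\|\dot x(t)-F(x(t))\|\le LE(t)$. Therefore, as $s\downarrow0$,
$$\|x(t+s)-\xi(s,x(t))\|\le sLE(t)+o(s).\tag{8}$$
The derivative of $W$ along the flow $\xi$ is $-2W/h+\operatorname{dist}(\cdot,B_1)$. Thus
$$D^+W(x(t))\le-\frac2hW(x(t))+hLE(t).$$
Denote the integral in (7) by $J$. From (6) and (8),
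$$J(x_{t+s})\le\int_{-h+s}^{s}\|x(t+\theta)-\xi(\theta,x(t))\|\,d\theta+s(e-1)hLE(t)+o(s).$$
The integrand equals $E(t)$ at $\theta=-h$ and vanishes at $\theta=0$. The integral is therefore $J(x_t)-sE(t)+o(s)$. Adding the two estimates proves the lemma. ∎

**Theorem 1.** *Let Assumption 1 hold and $0<H\le H_*$. The following are equivalent:*

*(i) zero is the only solution of (1) on $(-\infty,0]$ with values in $B_H$;*

*(ii) there is a Lyapunov-Krasovskii functional on $B_H$;*

*(iii) there is a Lipschitz Lyapunov-Krasovskii functional of order one on $B_H$.*

*Proof.* The substitution $\delta_{1/H}x(t/H^\mu)$ replaces the radius by $1$ and the delay by $hH^\mu$. So assume $H=1$ and $eLh\le1$.

Suppose (i) holds. If $W(x)=0$, then $\xi(t,x)$ stays in $B_1$ for $t\le0$ and solves (1) there, so $x=0$. Hence $W$ is positive definite, and Lemma 2 gives (iii). Clearly (iii) implies (ii).

Suppose (ii) holds, and take a solution on $(-\infty,0]$ with values in $B_1$. It is Lipschitz, so its segments lie in a compact set and $v(x_t)$ is bounded. Then $\int_{-\infty}^0c(x(t))\,dt<\infty$, and Barbalat's lemma gives $x(t)\to0$ as $t\to-\infty$. The nonincreasing function $v(x_t)$ thus tends to zero at $-\infty$. It follows that $a(x(t))\le0$ for all $t$, which proves (i). ∎

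**Remark.** If (2) holds with some $\Delta>H$, then (i) holds: apply (2) from initial times tending to $-\infty$. In particular, a system with property (G) has a functional of order one on $B_{H_*}$.

## IV. The System Construction

The examples perform a finite computation on the history while keeping $\rho$ constant. Every deviation from the computation decreases $\rho$, and the computation cannot continue forever.

A *program* consists of an integer $T\ge2$, a smooth function $g(t,z,\hat z)$ of period $T$ in $t$, and a nonempty compact family of solutions $z:[-1,T]\to\mathbb R^d$ of
$$\dot z(t)=g(t,z(t),z(t-1)),\qquad 0\le t\le T.$$
These solutions are called *runs*. Let $\mathcal E$ be the compact set of triples $(t\bmod T,z(t),z(t-1))$, $t\in[0,T]$, occurring in the runs. The program *terminates* if, for every $\tau\in\{1,1+T,1+2T,\dots\}$, no function satisfies
$$\dot z(t)=g(t,z(t),z(t-\tau)),\qquad(t\bmod T,z(t),z(t-\tau))\in\mathcal E\tag{9}$$
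on all of $\mathbb R$. The larger values of $\tau$ must be included because a change of amplitude in (1) changes the effective delay.

Only the values of $g$ on $\mathcal E$ matter in this definition. If $d\le n-4$, we may therefore append zero components and apply a cutoff. From now on in this section, $d=n-4$ and $g$ has compact support in $(z,\hat z)$.

Write points of $\mathbb R^n=\mathbb C^2\times\mathbb R^d$ as $\sigma=(u,\zeta)$ and $y=(\hat u,\hat\zeta)$. For an integer $K\ge2$, let
$$\mathcal D_K=\{(\sigma,y)\in\Sigma\times\Sigma:\|\sigma-y\|\ge\sin(\pi/K)\}.$$
A pair $(Y,\mathcal G)$ is *admissible* if:

- **(A1)** $Y:\mathbb R^{2n}\to\mathbb R^n$ is smooth, $\sigma^TY(\sigma,y)=0$, $Y$ does not depend on $\hat u$, and $\partial Y/\partial\hat\zeta=0$ for $\|\hat\zeta\|\ge1$;
- **(A2)** $\mathcal G$ is a compact subset of $\mathcal D_K$;
- **(A3)** for every $\tau>0$, no function satisfies on all of $\mathbb R$ the relations
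$$\dot\sigma(t)=Y(\sigma(t),\sigma(t-\tau)),\qquad(\sigma(t),\sigma(t-\tau))\in\mathcal G.\tag{10}$$

To obtain such a pair from a program, let $K$ divide $T$, and choose $\|\zeta_0\|\le1/4$ and $\varepsilon>0$. Fix a smooth function $\beta$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Set
$$\iota(t,z)=\Bigl(\sqrt{\tfrac{1-\|\zeta\|^2}{2}}\,\bigl(e^{2\pi it/K},e^{2\pi it/T}\bigr),\ \zeta\Bigr),\qquad\zeta=\zeta_0+\varepsilon z,$$
$$P(\sigma,y)=\varepsilon\beta(|u_2|)\,g\Bigl(\frac T{2\pi}\arg u_2,\frac{\zeta-\zeta_0}\varepsilon,\frac{\hat\zeta-\zeta_0}\varepsilon\Bigr),$$
$$Y=\Bigl(\frac{2\pi i}Ku_1,\frac{2\pi i}Tu_2,0\Bigr)+\Bigl(-\frac{\zeta^TP}{\|u\|^2}u,\ P\Bigr),\tag{11}$$
$$\mathcal G=\{(\iota(t,z),\iota(t-1,\hat z)):(t,z,\hat z)\in\mathcal E\}.$$
Terms containing $P$ are zero for $|u_2|\le1/4$.

**Lemma 3.** *If the program terminates and $\varepsilon$ is small, this pair is admissible. For every run, $\sigma(t)=\iota(t,z(t))$ satisfies (10) with $\tau=1$ on $[0,T]$.*

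*Proof.* Take $\varepsilon$ so small that $\|\zeta\|,\|\hat\zeta\|\le1/2$ on $\mathcal G$ and on the support of $P$. Then (A1) is immediate. On $\mathcal G$, the numbers $u_1,u_2,\hat u_1$ have modulus greater than $1/2$, and the arguments of $u_1,\hat u_1$ differ by $2\pi/K$. This gives (A2). Differentiation shows that $Y=\partial_t\iota+(\partial_z\iota)g$ on $\mathcal G$, which proves the assertion about runs.

Suppose (10) holds on $\mathbb R$. The argument of $u_2$ grows at the rate $2\pi/T$, so after a time shift $\sigma(t)=\iota(t,z(t))$. The point $\iota(t,z)$ determines $z$ and $t\bmod T$. Membership in $\mathcal G$ therefore gives $\tau\equiv1\pmod T$, and $z$ satisfies (9). This contradicts termination. ∎

Next we add damping outside $\mathcal G$. Fix a smooth $\chi:\mathbb R^{2n}\to[0,1]$, depending only on $n$ and $K$, which vanishes on $\mathcal D_K$ and equals one on the diagonal and outside a compact set. Choose a smooth $D_0:\mathbb R^{2n}\to[0,1]$ with zero set $\mathcal G$ and $\|\nabla D_0\|\le1$. A series of bump functions with small coefficients provides one. Then $D=\chi+(1-\chi)D_0$ also has zero set $\mathcal G$.

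For $\kappa>0$, put $Z(\sigma,y)=Y(\sigma,y)-\kappa D(\sigma,y)R\sigma$ and
$$f(x,y)=\rho^\mu\delta_\rho Z(\delta_{1/\rho}x,\delta_{1/\rho}y),\quad\rho=\rho(x),\qquad f(0,y)=0.\tag{12}$$

**Lemma 4.** *Let (5) hold and let $(Y,\mathcal G)$ be admissible. Then $f\in C^1$, and Assumptions 1 and 2 and property (G) hold. If $\sigma$ satisfies (10) on an interval, then $x(t)=\delta_H\sigma(H^\mu t)$, with $H=(\tau/h)^{1/\mu}$, solves (1) on the corresponding interval.*

*Proof.* Homogeneity follows from (12). For $x\ne0$,
$$\frac{\partial f_i}{\partial y_j}=\rho^{\mu+r_i-r_j}(Z_y)_{ij},\qquad\frac{\partial f_i}{\partial x_j}=\rho^{\mu+r_i-r_j}\bigl(Z_\sigma+A\,\nabla\rho(\sigma)^T\bigr)_{ij}.\tag{13}$$
Here $A(\sigma,y)=(\mu I+R)Z-Z_\sigma R\sigma-Z_yRy$, and the matrices are evaluated at $(\delta_{1/\rho}x,\delta_{1/\rho}y)$. By (A1), these matrices and $Z$ are bounded on $\Sigma\times\mathbb R^n$. By (5), the derivatives tend to zero and $f=o(\|x\|)$ as $x\to0$, uniformly in $y$. Hence $f\in C^1$.

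In the coordinates $x=\delta_\rho\sigma$, $\sigma\in\Sigma$, the system reads
$$\dot\rho=-\kappa\rho^{\mu+1}D,\qquad\dot\sigma=\rho^\mu Y,\tag{14}$$
with arguments $(\sigma(t),\delta_{1/\rho(t)}x(t-h))$. This proves the last assertion. Without delay, $D=1$. Thus, for $\gamma>2\max_ir_i$, the $C^2$ function $V=\rho^\gamma$ satisfies $\dot V=-\gamma\kappa\rho^{\gamma+\mu}$, and Assumption 2 holds.

With delay, $\rho(x(t))$ is nonincreasing for $t\ge0$. Suppose that convergence to zero is not uniform for $\|\varphi\|_{\mathscr H}\le H$. Then there are $\eta>0$ and, for every $j$, a solution from this ball with $\eta\le\rho\le H$ on $[0,j^2]$. On some subinterval of length $j$, $\rho$ varies by at most $H/j$. Shift the midpoints of these subintervals to zero. The Arzelà-Ascoli theorem gives a limit solution on $\mathbb R$ with constant $\rho>0$. Along it $D=0$, which contradicts (A3) after a rescaling of time.

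Thus solutions starting in any fixed ball reach, in a bounded time, the small ball where [1] gives (2). Enlarging $\hat c_1$ extends (2) to the fixed ball. ∎

## V. Limits on the Estimates for the Attraction Region

### A. Functionals of Order $k$

Above the threshold $1/e$, a delay equation can erase a number exactly.

**Lemma 5.** *Let $\lambda>1/e$. There are $s>0$ and a smooth $\omega:\mathbb R\to[0,\lambda]$, vanishing outside $[0,s]$, such that the solution of*
$$\dot p(t)=-\omega(t)p(t-1),\qquad p(t)=1\quad(t\le0),$$
*is smooth, is positive for $t<s-1/2$, and satisfies $p(s)=0$.*

*Proof.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, zero for $t\le0$ and one for $t\ge1/2$. For $\lambda>1/e$, every solution of $\dot p=-\lambda p(t-1)$ has arbitrarily large zeros [16]. Hence the solution $p_\infty$ with $\omega=\lambda\chi_0$ has a first zero $t_0>0$.

Let $p_s$ correspond to $\omega(t)=\lambda\chi_0(t)\chi_0(s-t)$. It coincides with $p_\infty$ for $t\le s-1/2$. The number $p_s(s)$ depends continuously on $s$. It equals one at $s=0$, and at $s=t_0+1/2$ it equals
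$$-\int_{t_0}^{s}\omega(t)p_\infty(t-1)\,dt\le0.$$
So it vanishes for some $s\in(0,t_0+1/2]$. Smoothness follows because the equation holds on all of $\mathbb R$. ∎

Let $m=k+1$. Choose smooth functions $\psi_1,\dots,\psi_m$ with disjoint supports in $(0,1/2)$ and $\int\psi_j^2=1$. For a word $b\in\{0,1\}^m$ and $\eta\in(0,1)$, put
$$w_b(\theta)=\eta\sum_jb_j\psi_j(\theta),\qquad Q(b)=\sum_j2^jb_j.$$
Call $b$ even or odd according to $\sum_jb_j$. Let $\bar b$ be $b$ with its first digit changed. Since $Q$ is injective, there are smooth compactly supported functions $\Gamma_j$ with $\Gamma_j(Q(b))=\bar b_j$.

Take $s,\omega,p$ from Lemma 5 and put $t_1=T-1-s$. Define a scalar function $g$ by the following table. The last column describes the solution with initial function $z(\theta-1)=w_b(\theta)$, $\theta\in[0,1]$.

| Phase | Interval | $g(t,z,\hat z)$ | Result |
|---|---|---|---|
| read | $[0,1]$ | $\eta\sum_j2^j\psi_j(t)\,\hat z$ | $z(1)=\eta^2Q(b)$ |
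| amplify | $[1,t_1-1]$ | $\omega_1(t)\,z$ | $z(t_1-1)=Q(b)$ |
| hold | $[t_1-1,t_1]$ | $0$ | $z(t)=Q(b)$ |
| erase | $[t_1,T-1]$ | $-\omega(t-t_1)\,\hat z$ | $z(t)=Q(b)p(t-t_1)$ |
| write | $[T-1,T]$ | $\eta\sum_j\dot\psi_j(t-T+1)\,\Gamma_j\bigl(\hat z/p(t-1-t_1)\bigr)$ | $z(T-1+\theta)=w_{\bar b}(\theta)$ |

Here $\omega_1$ is smooth and supported inside its phase, with $0\le\omega_1\le\lambda$ and $\int\omega_1=-2\ln\eta$. In the last row, the denominator is positive on the supports of the coefficients, and $g$ is zero elsewhere.

First take $\eta$ small, and then let $T$ be a large multiple of $K$. The periodic extension of $g$ is then smooth, and
$$|g_z|+|g_{\hat z}|\le\lambda.\tag{15}$$
The runs are the solutions corresponding to even words.

**Lemma 6.** *This program terminates.*

*Proof.* Suppose (9) holds on $\mathbb R$. Membership in $\mathcal E$ forces $z=0$ at the start of every read and write phase. During the first half of a write phase, the argument of $\Gamma_j$ is continuous and lies in the finite set $\{Q(b):b\text{ even}\}$. It is therefore constant. So every write phase produces $w_c$ for some odd word $c$.

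Since $\tau\equiv1\pmod T$, the delayed argument in a read phase traverses a write phase. The next hold phase then has $z=Q(c)$ with $c$ odd, which is excluded by $\mathcal E$. ∎

**Theorem 2.** *Let $n\ge5$, let (5) hold, and let $\Lambda>1$. For every $k$ there is $f\in C^1$ satisfying Assumptions 1 and 2 and property (G) such that, for every $h>0$, all functionals of order $k$ fail at the radius*
$$H=h^{-1/\mu}\le\Lambda H_*.$$

*Proof.* Fix $\lambda\in(1/e,\Lambda^\mu/e)$. Apply Lemmas 3 and 4 to the above program, with $\zeta_0=0$. For each word put
$$\varphi_b(\theta)=\delta_H\,\iota\bigl(\theta/h,\ w_b(1+\theta/h)\bigr),\qquad\theta\in[-h,0].\tag{16}$$
If $b$ is even, the solution starting from $\varphi_b$ has $\rho\equiv H$ up to time $Th$, and $x_{Th}=\varphi_{\bar b}$.

Each value $\varphi_b(\theta)$ depends on at most one digit of $b$, and $\varphi_b(0)$ depends on none. For fixed $\theta\in[-h,0]^k$, the integrand in (4) thus ignores one of the $k+1$ digits. Its sums over even and over odd words are therefore equal. Hence every $v$ of order $k$ satisfies
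$$\sum_{b\text{ even}}\bigl(v(\varphi_{\bar b})-v(\varphi_b)\bigr)=0.$$
One summand is nonnegative, so $v$ fails at radius $H$.

It remains to arrange that $L\le\Lambda^\mu/e$. We first specify the cutoff of $g$. Compose its last two arguments with a bounded smooth function of slope in $[0,1]$ which is the identity on the range of the runs. This makes $g$ bounded and preserves (15). Append zero components and multiply by a slowly varying cutoff with values in $[0,1]$. Up to arbitrarily small errors, $g_z$ and $g_{\hat z}$ then have only their $(1,1)$ entries, and these obey (15).

Now consider the entries of the two matrices in (13).

- The rotation in (11) contributes at most $C/K$, and the damping at most $C_K\kappa$. The constants $C,C_K$ do not depend on the program.
- The terms containing $P$ contribute the blocks $P_\zeta=\beta g_z$ and $P_{\hat\zeta}=\beta g_{\hat z}$. Their remaining contributions are $O(\varepsilon)$ for a fixed program, because $P$, $P_u$, $\zeta$ and $\hat\zeta$ are $O(\varepsilon)$ on the support of $P$.

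Choose $K$ large and then $\kappa$ small, both independently of $k$. Then choose the program, the cutoff and finally $\varepsilon$. Up to errors as small as we please, each matrix has only its $(5,5)$ entry, and the moduli of these two entries sum to at most $\lambda$. On $B_1$, the powers of $\rho$ in (13) are at most one. We can therefore ensure that $\|f_x\|+\|f_y\|\le\Lambda^\mu/e$ on the convex set $B_1\times B_1$. ∎

**Corollary 1.** *Fix $n$, $\mu$, the weights and $\Lambda$ as in Theorem 2, and let $h=1$. For the systems just constructed, [1] gives an attraction radius $\Delta_0>0$ independent of $k$. If a functional of order $k$ decreases strictly along the nonzero solutions of the $k$-th system with $\|\varphi\|_{\mathscr H}<\Delta$, then $\Delta\le1$. The true radius is infinite.*

*Proof.* The function $V=\rho^\gamma$ and its decay constant $\gamma\kappa$ do not depend on $k$. The preceding proof bounds $Z$ and the matrices in (13) independently of $k$. So the data from which [1] computes its radius can be chosen independently of $k$. The rest is Theorem 2. ∎

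### B. Functionals of Finite Type

A nonlinear function of one integral can recognize the parity of a word. To exclude such functionals, we replace words by points of a product of spheres.

Fix $\ell\ge2$ and $M=\ell^22^\ell$. Consider vectors $b=(b^1,\dots,b^\ell)$ with blocks $b^i\in\mathbb R^{M+1}$ for $i<\ell$ and $b^\ell\in(\mathbb R^{M+1})^{\otimes(\ell-1)}$. Now $\bar b$ denotes $b$ with the sign of $b^\ell$ changed. For $a\in(\mathbb S^M)^{\ell-1}$, put
$$b(a)=(a_1,\dots,a_{\ell-1},\ a_1\otimes\dots\otimes a_{\ell-1}).$$

**Lemma 7.** *There are disjoint open sets $J_1,\dots,J_\ell\subset(0,1)$, a linear map $b\mapsto w_b\in C([0,1],\mathbb R^2)$ in which $b^i$ affects only the values on $J_i$, and a terminating program with $d=2$ and $3\mid T$. Its runs are indexed by $a$ and satisfy*
$$z(\theta-1)=w_{b(a)}(\theta),\qquad z(T-1+\theta)=w_{\bar b(a)}(\theta),\qquad\theta\in[0,1].$$

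*Proof.* The component $z_1$ serves as memory and $z_2$ as a register. A *window* is an interval $[i,i+1]$, $i\in\mathbb Z$, with local time $\theta\in[0,1]$.

*Memory.* Take finitely many disjoint open subintervals of $(0,1)$, called cells. In cell $j$, choose nonzero smooth bumps $\psi_{j,0},\psi_{j,1},\ldots\ge0$ with $\psi_{j,q}=1$ on the support of $\psi_{j,q+1}$. A window *stores* the numbers $c_j$, with *ages* $q_j$, if
$$z_1=\sum_jc_j\psi_{j,q_j}(\theta).$$
To *copy* cell $j$ in the next window, include the term $\dot\psi_{j,q_j+1}(\theta)\hat z_1$ in $g_1$. This preserves $c_j$ and increases its age by one.

*Instructions.* For polynomials $p_j$ of one variable, the assignment $c_{j_0}:=\sum_jp_j(c_j)$ takes three windows.

1. Copy all cells, and let $g_2=\sum_j\phi_j(\theta)p_j(\hat z_1)$. Here $\phi_j$ is $\psi_{j,q_j+1}$ normalized to have integral one.
2. Copy all cells, and let $g_2=0$.
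3. Copy all cells except $j_0$, and add $\dot\psi_{j_0,0}(\theta)\hat z_2$ to $g_1$. Let $g_2=-\phi(\theta)\hat z_2$, where $\phi$ is a bump in $(0,1)$ with integral one.

Starting from $z=0$, the register holds the assigned value throughout the second window. The third window stores this value with age zero and returns the register to zero.

*The program.* Allot one main cell to each coordinate of $b$, and let $J_i$ be the union of the cells of $b^i$. By polarization,
$$\Pi(b):=\langle b^1\otimes\dots\otimes b^{\ell-1},b^\ell\rangle=\sum_{s=1}^S\alpha_s\,l_s(b)^\ell$$
for some linear forms $l_s$ and real $\alpha_s$. With auxiliary cells $e_0,\dots,e_S$, execute in order:

- $e_s:=l_s(b)$ for $s=1,\dots,S$, and then $e_0:=\sum_{s\ge1}\alpha_se_s^\ell$;
- $b:=\bar b$, with one assignment for every main cell;
- $e_s:=0$ for $s=0,\dots,S$.

Every cell is assigned, so the final ages do not depend on the initial ones. Use the final ages as initial ages and repeat the list periodically. This defines a smooth $g$.

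Let $w_b$ store $b$, with zero auxiliary cells and zero register. The last assignment has value zero, so the register vanishes in the last window. Hence one period takes $w_b$ to $w_{\bar b}$. The runs are those with $b=b(a)$.

*Termination.* Suppose (9) holds on $\mathbb R$ with $\tau=1+jT$. Membership in $\mathcal E$ gives $z_1=0$ outside the cells and $z_2=0$ on $3\mathbb Z$. For an instruction starting at $i\in3\mathbb Z$, let $A_i$ be the constant value of $z_2$ on $[i+1,i+2]$. The third window gives
$$0=z_2(i+3)=A_i-A_{i-jT}.$$
Thus $z(i)=z(i+jT)$ at all integers $i$. Consequently,
$$\tilde z(i+\theta)=z(i\tau+\theta),\qquad i\in\mathbb Z,\quad\theta\in[0,1],$$
is well defined and satisfies (9) with delay one. So we may assume $\tau=1$.

Every assignment leaves a multiple of $\psi_{j_0,0}$ in its cell, and copying preserves the stored form. Hence the window $[-1,0]$ stores some vector $b$ in its main cells. In all runs, the register equals $\Pi(b(a))=1$ in the second window of the first assignment to $e_0$. Membership in $\mathcal E$ during two successive periods therefore gives $\Pi(b)=\Pi(\bar b)=1$. This is impossible, since $\Pi(\bar b)=-\Pi(b)$. ∎

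The next lemma is a known consequence of the index theory in [20]. We include its short proof.

**Lemma 8.** *Let $\Phi:(\mathbb S^M)^{\ell-1}\to\mathbb R^q$ be continuous, with $q\le\ell^2$. There is a point $a$ such that $\Phi(\pm a_1,\dots,\pm a_{\ell-1})$ does not depend on the signs.*

*Proof.* For nonempty $I\subset\{1,\dots,\ell-1\}$, let
$$\Phi_I(a)=\sum_{s\in\{\pm1\}^{\ell-1}}\Bigl(\prod_{i\in I}s_i\Bigr)\Phi(s_1a_1,\dots,s_{\ell-1}a_{\ell-1}).$$
The mod 2 cohomology ring of $(\mathbb{RP}^M)^{\ell-1}$ is $\mathbb F_2[t_1,\dots,t_{\ell-1}]/(t_i^{M+1})$. Each component of $\Phi_I$ is a section of a line bundle over this space with first Stiefel-Whitney class $\sum_{i\in I}t_i$.

The sum of these bundles has top class $\prod_I(\sum_{i\in I}t_i)^q$. This is a nonzero polynomial of degree at most $M$, so it is nonzero in the ring. Hence the $\Phi_I$ have a common zero. Fourier inversion on $\{\pm1\}^{\ell-1}$ gives the claim. ∎

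**Theorem 3.** *Let $n\ge6$ and let (5) hold. There is $f\in C^1$ satisfying Assumptions 1 and 2 and property (G) such that, for every $h>0$, every functional of finite type fails at arbitrarily large radii.*

*Proof. Step 1: one system for all $\ell$.* Apply Lemma 3 to the programs of Lemma 7, with $K=3$ and $\zeta_0=(2^{-\ell},0,\dots,0)$. Choose $\varepsilon$ so that $\|\zeta-\zeta_0\|\le2^{-\ell-3}$ on the resulting set $\mathcal G_\ell$. Multiply the field by a smooth function of $\zeta$ which equals one on this ball and vanishes outside the concentric ball of radius $2^{-\ell-2}$. Call the product $Y_\ell$. The larger balls are disjoint and do not contain zero.

Let $\lambda_\ell>0$ tend to zero so fast that $Y=\sum_\ell\lambda_\ell Y_\ell$ converges with all derivatives on compact sets. Let $\mathcal G$ be the closure of $\bigcup_\ell\mathcal G_\ell$. Then (A1) and (A2) hold. The points added by the closure have $\zeta=0$.

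Suppose (10) holds on $\mathbb R$. By continuity, $\zeta(t)$ stays in one of the balls or is identically zero. The first case contradicts (A3) for that program, after a rescaling of time. In the second case $Y=0$, so $\sigma$ is constant, contrary to (A2). Thus the pair is admissible, and Lemma 4 gives $f$.

For a given $\ell$, define $\varphi_b$ by (16), using the $\ell$-th program and $H=(\lambda_\ell h)^{-1/\mu}$. For every $a$, a solution with $\rho\equiv H$ leads from $\varphi_{b(a)}$ to $\varphi_{\bar b(a)}$.

*Step 2: equal values of the functional.* Let $v=U(v_1,\dots,v_N)$, and take any $\ell>\max\{k,N\}$. Identify the sets $J_i$ with their images in $[-h,0]$. The coordinates of any $\theta\in[-h,0]^k$ miss at least one $J_i$. Let $\Theta_i$ consist of those $\theta$ for which $i$ is the least such index.

For nonempty $\Theta_i$, let $v_{j,i}$ be the integral or supremum defining $v_j$, restricted to $\Theta_i$. These functionals are continuous, and $v_j$ is their sum or maximum over $i$.

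Apply Lemma 8 to $\Phi(a)=\bigl(v_{j,i}(\varphi_{b(a)})\bigr)_{j,i}$. For the resulting point $a$ and $i<\ell$, let $a^{(i)}$ be $a$ with the sign of $a_i$ changed. Put $a^{(\ell)}=a$. All the functions $\varphi^{(i)}=\varphi_{b(a^{(i)})}$ give the same vector $\Phi$, and hence the same $v_1,\dots,v_N$.

The vector $\bar b(a)$ differs from $b(a^{(i)})$ only in block $i$. So $\bar\varphi=\varphi_{\bar b(a)}$ coincides with $\varphi^{(i)}$ outside $J_i$.

We show by induction on $j$ that $v_j(\bar\varphi)=v_j(\varphi^{(\ell)})$. Assume this for the smaller indices. Then the kernel $G_j$ takes the same values on $\Theta_i$ for $\bar\varphi$ and for $\varphi^{(i)}$, so
$$v_{j,i}(\bar\varphi)=v_{j,i}(\varphi^{(i)})=v_{j,i}(\varphi^{(\ell)}).$$
Summing or maximizing over $i$ completes the induction.

Therefore $v(\varphi_{\bar b(a)})=v(\varphi_{b(a)})$, and $v$ fails at radius $(\lambda_\ell h)^{-1/\mu}$. These radii tend to infinity. ∎

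**Remark.** In all these systems $\rho(x(t))$ is nonincreasing. Theorems 2 and 3 exclude strict decrease, on which the comparison equations of [1] rely. They do not exclude proofs by an invariance principle, such as the proof of Lemma 4.

## VI. Illustrative Example

Take the genetic network of [1], with the parameters used there and $h=10$, extended to the whole plane:
$$\begin{aligned}\dot x_1&=-9x_1|x_1|+0.25\,x_2(t-h),\\ \dot x_2&=-18x_2|x_2|^{1/2}+0.5\,x_2\,x_1(t-h).\end{aligned}$$
Here $r=(1,2)$ and $\mu=1$. Condition (5) fails, but Theorem 1 does not need it. On $B_1\times B_1$ we have $\|f_x\|\le27.5$ and $\|f_y\|\le0.5$. Thus $L\le28$ and $H_*>1.3\cdot10^{-3}$.

To check condition (i), take a bounded solution on $(-\infty,0]$ and let $A=\sup_t\max\{|x_1|,|x_2|^{1/2}\}$. Then
$$D^+|x_1|\le-9|x_1|^2+A^2/4,\qquad D^+|x_2|\le|x_2|\bigl(-18|x_2|^{1/2}+A/2\bigr).$$
Boundedness in backward time forces $|x_1|\le A/6$ and $|x_2|^{1/2}\le A/36$. Hence $A=0$.

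Since $\rho\le1.3\|\cdot\|_{r,5}$, Theorem 1 gives a functional of order one on the ball $\|x\|_{r,5}\le10^{-3}$. With the constants listed in [1], the derivative estimate there applies only below the radius $34/(8\cdot10\cdot3303.5)<1.3\cdot10^{-4}$. The new radius is more than seven times larger, although the kernel in (7) is less explicit. We do not claim that it is maximal for this particular system.

## VII. Conclusion

Up to the radius $(eLh)^{-1/\mu}$, functionals with a single integral lose nothing against arbitrary Lyapunov-Krasovskii functionals. For $n\ge5$ and weights satisfying (5), this is the exact worst-case radius for strictly decreasing functionals of every fixed order. For $n\ge6$ and the same weights, a global functional of finite type need not exist, although the algebraic decay estimate holds on every ball. Lower dimensions and polynomial right-hand sides remain open.

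## References

[1] G. Portilla, I. V. Alexandrova and S. Mondié, "Estimates for weighted homogeneous delay systems: A Lyapunov-Krasovskii-Razumikhin approach," arXiv:2101.10365, 2021.

[2] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field," *Syst. Control Lett.*, vol. 19, 1992.

[3] A. Yu. Aleksandrov and A. P. Zhabko, "On the asymptotic stability of solutions of nonlinear systems with delay," *Sib. Math. J.*, vol. 53, 2012.

[4] A. Yu. Aleksandrov and A. P. Zhabko, "Delay-independent stability of homogeneous systems," *Appl. Math. Lett.*, vol. 34, 2014.

[5] D. Efimov, A. Polyakov, W. Perruquetti and J.-P. Richard, "Weighted homogeneity for time-delay systems: Finite-time and independent of delay stability," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[6] A. P. Zhabko and I. V. Alexandrova, "Complete type functionals for homogeneous time delay systems," *Automatica*, vol. 125, 2021.

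[7] D. Efimov and A. Aleksandrov, "Analysis of robustness of homogeneous systems with time delays using Lyapunov-Krasovskii functionals," *Int. J. Robust Nonlinear Control*, vol. 31, 2021.

[8] A. Aleksandrov, D. Efimov and E. Fridman, "Stability of homogeneous systems with distributed delay and time-varying perturbations," *Automatica*, vol. 153, 2023.

[9] G. Portilla, I. V. Alexandrova, S. Mondié and A. P. Zhabko, "Estimates for solutions of homogeneous time-delay systems: Comparison of Lyapunov-Krasovskii and Lyapunov-Razumikhin techniques," arXiv:2101.10139, 2021.

[10] V. L. Kharitonov and A. P. Zhabko, "Lyapunov-Krasovskii approach to the robust stability analysis of time-delay systems," *Automatica*, vol. 39, 2003.

[11] A. Chaillet, I. Karafyllis, P. Pepe and Y. Wang, "The ISS framework for time-delay systems: A survey," arXiv:2206.06167, 2022.

[12] A. A. Ahmadi, M. Krstic and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proc. IEEE CDC-ECC*, 2011.

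[13] J. L. Mancilla-Aguilar and H. Haimovich, "Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems," arXiv:2308.07130, 2023.

[14] R. D. Driver, "On Ryabov's asymptotic characterization of the solutions of quasi-linear differential equations with small delays," *SIAM Rev.*, vol. 10, 1968.

[15] C. Chicone, "Inertial and slow manifolds for delay equations with small delays," *J. Differential Equations*, vol. 190, 2003.

[16] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations*. Clarendon Press, 1991.

[17] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[18] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.

[19] A. K. Chandra, M. L. Furst and R. J. Lipton, "Multi-party protocols," in *Proc. ACM STOC*, 1983.

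[20] E. Fadell and S. Husseini, "An ideal-valued cohomological index theory with applications to Borsuk-Ulam and Bourgin-Yang theorems," *Ergodic Theory Dynam. Systems*, vol. 8\*, 1988.
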